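# The limits of FDR monotonicity for correlated Gaussian tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeisel, Zuk and Domany proved that making a threshold procedure more stringent cannot increase its False Discovery Rate (FDR), if the $p$-values are independent and the alternative density is nonincreasing. We determine how far independence can be relaxed for $m$ Gaussian statistics with unit variances and a nonsingular correlation matrix. There are three main results. (i) For $m\ge3$, monotonicity holds for all means exactly when the statistics are equicorrelated (one-sided tests) or independent (two-sided tests). (ii) The FDR of the Benjamini–Hochberg procedure need not be monotonic in its own level $q$, even for one-sided tests with arbitrarily small nonnegative correlations. At finitely many levels with given ratios, the values $\mathit{FDR}(q)/(\pi_0q)$ can approximate any numbers in $[0,1]$, provided that the levels or the null proportion $\pi_0$ are small enough. (iii) Over correlation matrices with eigenvalues at least $1-\delta$, the largest violation of monotonicity tends to $0$ exactly when $\delta\log m\to0$, and to $1$ exactly when $\delta\log m\to\infty$. In the first regime we find its rate and sharp constant when $\delta=m^{-o(1)}$.

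*Key words:* False Discovery Rate, monotonicity, Benjamini–Hochberg procedure, Gaussian dependence.

## 1. Introduction.

A researcher who doubts a list of discoveries will usually shorten it. This can be done by lowering the nominal level, by using a step-down procedure in place of a step-up one, or by keeping only the top of the list. Each choice presumes that a more stringent procedure has a smaller error rate. For the FDR this needs proof, since shortening the list reduces both the numerator and the denominator of a ratio.

Consider $m$ hypotheses, of which $m_0=\pi_0m$ are null and $m_1=m-m_0$ are not. If a procedure rejects $R$ hypotheses, $V$ of them null, then

$$\mathit{FDR}=E\Big[\frac{V}{\max(R,1)}\Big].$$

The procedure of Benjamini and Hochberg (1995), referred to as BH, rejects the $R=\max\{k:p_{(k)}\le kq/m\}$ smallest $p$-values, and none if there is no such $k$. We write $\mathit{FDR}(q)$ for its FDR. The bound

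$$\mathit{FDR}(q)\le\pi_0q\tag{1.1}$$

holds when the null $p$-values are independent of each other and of the alternatives. Benjamini and Yekutieli (2001) proved it under a positive dependence condition which covers one-sided Gaussian tests with nonnegative correlations.

Zeisel, Zuk and Domany (2011), referred to as ZZD, asked whether nested procedures have ordered FDRs. Their Theorem 4.1 says that they do, under two assumptions: the alternative density is nonincreasing (and differentiable), and the $p$-values are independent. This transfers bounds from step-up to step-down procedures; see also Blanchard et al. (2014). The earlier work closest to ours is of two kinds.

1. *Work on the density assumption.* ZZD showed by example that it cannot be weakened to stochastic ordering. Cao, Sun and Kosorok (2013) described settings in which the monotone likelihood ratio condition fails, so that power and FDR are no longer monotonically related.
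2. *Work on dependence.* Finner, Dickhaus and Roters (2007) computed limits of the FDR of BH in exchangeable models. Dobriban (2026) showed that BH can exceed its level for two-sided Gaussian tests, and Lei (2026) showed that the ratio to the level is unbounded as $q\to0$. These results concern the size of one FDR, and do not compare nested procedures.

We study the independence assumption. In all our models the null $p$-values are uniform and the alternative densities are smooth and decreasing, so every failure of monotonicity is caused by dependence.

Section 2 identifies the correlation matrices for which the conclusion of ZZD holds. Section 3 shows that it fails for BH at different levels, in models where (1.1) is valid. In one example, with 99% null hypotheses, lowering $q$ from $0.1$ to $0.05$ raises the FDR. Section 4 finds how much dependence can be allowed if monotonicity is only required approximately. We are not aware of earlier results of these three types. The longer proofs are in Supplements A–D below.

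## 2. Preliminaries and theorem on exact monotonicity.

Throughout, $Z\sim N(\mu,\Sigma)$, where $\Sigma$ is a positive definite correlation matrix. The null set is $I_0=\{i:\mu_i=0\}$, and $I_1$ is its complement. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $x^\pm=\max(\pm x,0)$.

For *one-sided* tests, $\mu\in[0,\infty)^m$, $T_i=Z_i$ and $p_i=\bar\Phi(T_i)$. For *two-sided* tests, $\mu\in\mathbb R^m$, $T_i=|Z_i|$ and $p_i=2\bar\Phi(T_i)$. The rank of $p_i$ is $r_i$, the smallest $p$-value having rank 1.

**Definition 2.1.** A *threshold procedure* rejects the $R$ smallest $p$-values, where $R$ is a measurable function of the sorted $p$-values. Two such procedures form a *nested pair* if $R^{(1)}\le R^{(2)}$ always. The matrix $\Sigma$ is *monotonic*, for one-sided or two-sided tests, if $\mathit{FDR}^{(1)}\le \mathit{FDR}^{(2)}$ for every allowed $\mu$ and every nested pair.

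Our basic tool is the interchange of two coordinates, a classical device in ranking problems [Hollander, Proschan and Sethuraman (1977)]. Let $f$ be the joint density of $T$, and let $T^{ij}$ be $T$ with coordinates $i$ and $j$ interchanged. Put

$$L_{ij}=\frac{f(T^{ij})}{f(T)},\qquad J_{ij}=\frac{\mathbf 1\{r_i\le R^{(1)}<r_j\le R^{(2)}\}}{R^{(1)}R^{(2)}},$$

with $J_{ij}=0$ when $R^{(1)}=0$. Note that $\sum_{i,j}J_{ij}\le1$.

**Claim 2.2.** *Every nested pair satisfies*

$$\mathit{FDR}^{(1)}-\mathit{FDR}^{(2)}\le\sum_{i\in I_0,\,j\in I_1}E[J_{ij}(1-L_{ij})],\tag{2.1}$$

*with equality if $R^{(1)}\ge1$ always. The same holds if $f$ is a positive conditional density of $T$ given another random vector.*

*Proof.* Suppose that $R^{(1)}\ge1$. Let the first procedure reject $V$ nulls and $S$ alternatives, and let the second add $V'$ nulls and $S'$ alternatives. Then

$$\frac{V}{R^{(1)}}-\frac{V+V'}{R^{(2)}}=\frac{VS'-SV'}{R^{(1)}R^{(2)}}=\sum_{i\in I_0,\,j\in I_1}(J_{ij}-J_{ji}).$$

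When $R^{(1)}=0$, the sum vanishes and the difference of the two proportions is nonpositive. Interchanging $T_i$ and $T_j$ preserves $R^{(1)}$ and $R^{(2)}$, so $E[J_{ji}]=E[J_{ij}L_{ij}]$. This change of variables can also be made conditionally. ∎

Call $\Sigma$ *equicorrelated* if its off-diagonal entries have a common value, which may be negative.

**Theorem 2.3.** *Let $m\ge3$.*

(a) *For one-sided tests, $\Sigma$ is monotonic if and only if it is equicorrelated.*

(b) *For two-sided tests, $\Sigma$ is monotonic if and only if $\Sigma=I$.*

The proof is in Supplement A. For two-sided tests, the conclusion of ZZD therefore extends to no other correlation matrix. In particular, it does not extend to the positively equicorrelated matrices used in their simulations.

## 3. Is the FDR of BH monotonic in its level?

The procedures used to prove Theorem 2.3 are designed for that purpose. One may still hope that the most familiar nested pair, BH at two levels, behaves well whenever (1.1) holds. We show that it does not, even in a small class of models.

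**Definition 3.1.** Let $0<\delta<1$. A *$\delta$-block model* is a one-sided model in which all alternatives have the same mean, $\Sigma$ is block diagonal, and each block is equicorrelated with a correlation in $[0,\delta]$.

In these models $\mathit{FDR}(q)/(\pi_0q)\in[0,1]$, by (1.1). When $\pi_0q$ is small, this is essentially the only constraint.

**Theorem 3.2.** *Fix $0<\lambda_1<\dots<\lambda_n<1$, numbers $y_1,\dots,y_n\in[0,1]$ and $\varepsilon>0$. There is $\eta>0$ with the following property. Let $\theta\in(0,1]$ and a rational $\pi_0\in(0,1)$ satisfy $\theta\pi_0\le\eta$, and put $q_k=\theta\lambda_k$. Then, for every $\delta\in(0,1)$, some $\delta$-block model with null proportion $\pi_0$ satisfies*

$$\Big|\frac{\mathit{FDR}(q_k)}{\pi_0q_k}-y_k\Big|\le\varepsilon,\qquad k=1,\dots,n.$$

Taking $\theta=1$ shows that $\mathit{FDR}(q)/\mathit{FDR}(q')$ is unbounded for any fixed $0<q<q'<1$. Taking $\theta\le\eta$ allows $\pi_0$ to be as close to one as we wish.

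### 3.1. The construction.

The nulls share a weak common factor $W$. Given $W=w$, their tail probability at a rescaled threshold $s$ is inflated by

$$\ell(s,w)=e^{sw-s^2/2}.$$

The alternatives are independent of the nulls. Their blocks are arranged so that the ratio of their empirical tail to the normal tail has narrow peaks, of heights $h_j$ at positions $s_j$. BH stops at the first position where the total ratio reaches $1/q$.

**Claim 3.3.** *Fix $\delta\in(0,1)$, a rational $\pi_0\in(0,1)$, positions $s_1>\dots>s_K>0$ and heights $h_1,\dots,h_K>0$. For $q\in(0,1)$ with $qh_1>1$, define*

$$s^*(w,q)=\min\Big(\{s\ge0:\pi_0\ell(s,w)\ge1/q\}\cup\{s_j:\pi_0\ell(s_j,w)+h_j\ge1/q\}\Big).$$

*There is a sequence of $\delta$-block models with null proportion $\pi_0$ along which, for every such $q$,*

$$\frac{\mathit{FDR}(q)}{\pi_0q}\to\int\phi\big(w-s^*(w,q)\big)\,dw.\tag{3.1}$$

The proof is in Supplement B. The scaling of the null factor is the one used by Lei (2026), who combined it with alternatives depending on the same factor to inflate the FDR. Here the alternatives produce the peaks by themselves, although they all have the same marginal law.

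*Proof of Theorem 3.2.* After moving each $y_k$ by at most $\varepsilon/4$, we may write $y_k=\Phi(b_k)$ with $b_k$ finite. Choose $D>0$ such that $\bar\Phi(b_k+D)\le\varepsilon/4$ for all $k$. Put

$$s_j=(n+2-j)D\quad(1\le j\le n+1),\qquad w_k=s_k+b_k\quad(1\le k\le n).$$

Choose a compact interval $A$, containing all the $w_k$, such that

$$\int_{A^c}\sup_{0\le s\le s_1}\phi(w-s)\,dw\le\varepsilon/4.$$

Let $C$ be the maximum of $\ell$ on $[0,s_1]\times A$. With the convention $1/\lambda_{n+1}=1/q_{n+1}=0$, choose $\eta$ so that $\eta C<\min_k(1/\lambda_k-1/\lambda_{k+1})$. Then

$$\pi_0C<1/q_k-1/q_{k+1},\qquad k=1,\dots,n.\tag{3.2}$$

Take $h_1=2/q_1$ and $h_{k+1}=1/q_k-\pi_0\ell(s_{k+1},w_k)$, which is positive by (3.2).

Consider the level $q_k$ and a value $w\in A$. By (3.2), the null term alone stays below $1/q_k$ on $[0,s_1]$. Also by (3.2), the total $\pi_0\ell(s_j,w)+h_j$ exceeds $1/q_k$ for $j=k$ and is below it for $j>k+1$. For $j=k+1$ it reaches $1/q_k$ exactly when $w\ge w_k$. Thus, on $A$, we have $s^*=s_k$ for $w<w_k$ and $s^*=s_{k+1}$ for $w\ge w_k$.

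The integral in (3.1) is therefore within $\varepsilon/4$ of

$$\Phi(w_k-s_k)+\bar\Phi(w_k-s_{k+1})=y_k+\bar\Phi(b_k+D).$$

A model far enough along the sequence of Claim 3.3 has the required property. ∎

### 3.2. Conventional levels.

A reversal also occurs at the usual levels, with few alternatives.

**Example 3.4.** Take $\pi_0=0.99$, $K=2$, $s_1=2$, $h_1=40$ and $h_2=10-\pi_0\ell(s_2,1)$, with $s_2>0$ small.

At $q=0.1$ we have $s^*=2$ for $w<1$, and $s^*\le s_2$ for $w\ge1$. As $s_2\to0$, the integral in (3.1) tends to $2\bar\Phi(1)<0.318$.

At $q=0.05$ we have $s^*=2$ for all $w\le2.5$. Indeed, the null term is then at most $0.99e^3<20$ on $[0,2]$, and the total at $s_2$ is below 20. The integral is therefore at least $\Phi(0.5)>0.691$.

Hence, for every $\delta\in(0,1)$, some $\delta$-block model with 99% nulls has

$$\mathit{FDR}(0.05)>0.034,\qquad \mathit{FDR}(0.1)<0.032.$$

## 4. How much dependence can monotonicity tolerate?

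The models of Section 3 have small correlations but very many hypotheses. We now quantify this trade-off.

**Definition 4.1.** Let $\Delta_1(m,\delta)$ be the supremum of $\mathit{FDR}^{(1)}-\mathit{FDR}^{(2)}$ over all nested pairs and all one-sided models with $m$ hypotheses and $\lambda_{\min}(\Sigma)\ge1-\delta$. Define $\Delta_2(m,\delta)$ in the same way for two-sided models.

The eigenvalue condition says that a fraction $1-\delta$ of each variance comes from independent noise. The rest may have any Gaussian dependence. Every $\delta$-block model satisfies it.

**Theorem 4.2.** *Let $m\to\infty$ and $\delta=\delta_m\in(0,1)$.*

(a) *For $d=1,2$, we have $\Delta_d(m,\delta)\to0$ if and only if $\delta\log m\to0$, and $\Delta_d(m,\delta)\to1$ if and only if $\delta\log m\to\infty$.*

(b) *If $\delta\log m\to0$ and $\log(1/\delta)=o(\log m)$, then*

$$\Delta_1(m,\delta)\sim\sqrt{\frac{\delta\log m}{4\pi}},\qquad\Delta_2(m,\delta)\sim\frac{\delta\log m}{2\pi}.$$

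The upper bounds are proved in Supplement C and the lower bounds in Supplement D. Two-sided tests are exactly monotonic for fewer matrices than one-sided tests, yet in the regime of part (b) their worst violation is of smaller order.

The upper bounds give an approximate version, under dependence, of the comparison for which ZZD used their theorem.

**Corollary 4.3.** *Suppose that $(1-\lambda_{\min}(\Sigma))\log m\to0$. Then the FDR of a step-down procedure exceeds that of the step-up procedure with the same critical values by at most $o(1)$. This holds uniformly over the means and over critical values that are functions of the sorted $p$-values, including those of ZZD's IBHsum and IBHlog procedures.*

On the other side of the threshold, the largest possible violation is approached simply by keeping the top of the BH list.

**Claim 4.4.** *Let $\delta\le1/2$ and $H=\delta\log m\to\infty$. Fix $q\in(0,1)$, and let $m_0/m$ converge to a limit in $(0,1)$. With independent standard normal variables $W,\xi_1,\dots,\xi_m$, put*

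$$Z_i=\xi_i\quad(i\in I_0),\qquad Z_j=\sqrt\delta\,(H^{1/4}+W)+\sqrt{1-\delta}\,\xi_j\quad(j\in I_1).$$

*For one-sided or two-sided tests, BH has FDR at most $q$. For any integers $1\le k_m\le m^{\delta/2}$, the procedure that keeps only the first $\min(R,k_m)$ BH discoveries has FDR tending to one.*

This is also proved in Supplement D.

## 5. Discussion.

For Gaussian tests, the independence assumption of ZZD can hardly be relaxed. Exact monotonicity extends only to one-sided equicorrelated tests. Uniform approximate monotonicity requires the dependent fraction of the variance to be $o(1/\log m)$. Positive dependence is enough for BH to control the FDR, but it does not ensure that lowering the level reduces the FDR, or that the top of the list inherits the guarantee.

These are worst-case statements. The models of Section 3 use weak signals and very large $m$, and we do not claim that such reversals are typical of real data. We have not determined which FDR curves are possible when $\pi_0q$ is not small, or the limit of $\Delta_d$ when $\delta\log m$ tends to a positive constant.

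## Supplement A: Proof of Theorem 2.3.

Write $\Omega=\Sigma^{-1}$. If $\Sigma$ is equicorrelated with correlation $\rho$, then

$$\Omega=\frac{I-\beta\mathbf 1\mathbf 1^\top}{1-\rho},\qquad\beta=\frac{\rho}{1+(m-1)\rho},\tag{A.1}$$

and $\beta$ has the sign of $\rho$.

**Sufficiency.** Let $i\in I_0$, $j\in I_1$ and $T_i>T_j$. In case (a), $L_{ij}=\exp\{\mu_j(T_i-T_j)/(1-\rho)\}\ge1$. In case (b), which is the independent case of ZZD, $L_{ij}=\cosh(\mu_jT_i)/\cosh(\mu_jT_j)\ge1$. Now apply (2.1).

**Necessity.** Let $\mathcal G$ be the group of permutation matrices in case (a), and of signed permutation matrices in case (b). Let $\mathcal C=\{x:x_1>\dots>x_m\}$, with the added condition $x_m>0$ in case (b).

Almost surely $Z=gX$ for a unique $g\in\mathcal G$ and $X\in\mathcal C$, where $X$ is the sorted vector $T$. Given $X=x$, the probability of $g$ is proportional to $\exp\{-Q_g(x,\mu)/2\}$, where

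$$Q_g(x,\mu)=(gx-\mu)^\top\Omega(gx-\mu).$$

The support of $g^\top\mu$ is the set of ranks occupied by the alternatives. Assume that $\Sigma$ is monotonic.

*Step 1. For every allowed $\mu$ and every $x\in\mathcal C$, some minimizer $g$ of $Q_g(x,\mu)$ gives the alternatives the ranks $1,\dots,m_1$.*

Since $\mathcal G$ is finite and each $Q_g$ is continuous, it suffices to treat a dense set of $x$. We may thus assume that distinct polynomials among the $Q_g(\cdot,\mu)$ take distinct values at $x$. Each polynomial determines $g^\top\mu$, its unique zero. Hence all minimizers give the alternatives the same set of ranks. On a small closed ball $B\subset\mathcal C$ around $x$, these $g$ remain the minimizers, with a uniform gap to all others.

Suppose that this set of ranks is not $\{1,\dots,m_1\}$. Then some rank $a$ is null while rank $a+1$ is not. For every minimizer, rejecting $a+1$ hypotheses gives a strictly smaller false discovery proportion than rejecting $a$.

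Replace $\mu$ by $t\mu$. Since $Q_g(tx,t\mu)=t^2Q_g(x,\mu)$, the conditional probability of the minimizers tends to one as $t\to\infty$, uniformly over $X\in tB$. For large $t$, the pair $R^{(1)}=a$, $R^{(2)}=a+\mathbf 1\{X\in tB\}$ violates monotonicity. This proves Step 1.

*Step 2. All principal submatrices of $\Sigma$ of a given size agree up to a permutation, and in case (b) up to sign changes.*

Choose $x\in\mathcal C$ at which distinct forms among the $Q_g(\cdot,0)$ take distinct values. All minimizers of $Q_g(x,0)$ then have the same matrix $g^\top\Sigma g=\Sigma^*$.

Let $S$ be any set of indices and $\mu=t\mathbf 1_S$. For small $t>0$, every minimizer of $Q_g(x,\mu)$ also minimizes $Q_g(x,0)$. By Step 1, one of them assigns the ranks $1,\dots,|S|$ to $S$. Thus the submatrix of $\Sigma$ on $S$ agrees, in the stated sense, with the leading submatrix of $\Sigma^*$.

Taking $|S|=2$ proves (a).

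*Step 3. Two-sided tests.*

Suppose that $\Sigma\ne I$. By Step 2, all $|\Sigma_{ij}|$ with $i\ne j$ have the same positive value. Also, all products $\Sigma_{ij}\Sigma_{jk}\Sigma_{ik}$ over distinct indices have the same sign $\omega$.

Changing the signs of coordinates of $Z$ preserves two-sided monotonicity. We may therefore assume that $\Sigma_{1j}$ has sign $\omega$ for all $j>1$. Then $\Sigma$ is equicorrelated, and $\beta$ in (A.1) has sign $\omega$.

Take $x\in\mathcal C$ with $x_1>x_2+\dots+x_m$, and take $\mu=t(1,-\omega,0,\dots,0)$. For $z=gx$, up to a constant not depending on $g$,

$$(1-\rho)Q_g(x,\mu)=-\beta(\mathbf 1^\top z)^2-2t\big[z_1-\omega z_2-\beta(1-\omega)\mathbf 1^\top z\big].$$

For small $t>0$, a minimizer must maximize $\beta(\mathbf 1^\top z)^2$. This forces $z$ or $-z$ to be a permutation of $(x_1,\omega x_2,\dots,\omega x_m)$. Among these vectors, it must maximize the bracket.

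Put $c=-\beta(1-\omega)\{x_1+\omega(x_2+\dots+x_m)\}\ge0$. If the two alternatives have ranks 1 and 2, the bracket is at most $x_1-x_2+c$. The choice $z_1=x_1$, $z_2=\omega x_m$ gives $x_1-x_m+c$, which is larger because $m\ge3$. This contradicts Step 1. ∎

## Supplement B: Proof of Claim 3.3.

Put $c=\sqrt\delta$ and $\sigma=\sqrt{1-\delta}$. We first show that many large equicorrelated blocks together have a normal empirical tail up to a predictable point, and a much smaller tail beyond it. The effect resembles freezing in the random energy model of Derrida (1981).

**Claim B.1.** *Let $U_1,\dots,U_N$ be independent standard normal variables, and put*

$$G_N(z)=\frac1{N\bar\Phi(z)}\sum_{k=1}^N\bar\Phi\Big(\frac{z-cU_k}\sigma\Big).$$

*Suppose that $u,N\to\infty$ and $\sqrt{2\log N}/(cu)\to a\in[0,\infty)$. Then $\sup_zG_N(z)\le1+o_P(1)$. Moreover, in probability, $G_N(us)\to1$ uniformly on compact subsets of $(0,a)$, and $G_N(us)\to0$ uniformly on $[a+\gamma,\infty)$ for each $\gamma>0$.*

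*Proof.* Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and let $Y,\xi$ be further independent standard normal variables. The identity $\phi(x)\phi_\sigma(y-cx)=\phi(y)\phi_\sigma(x-cy)$ gives

$$G_N(z)=E_Y[g(cY)\mid Y\ge z],\qquad g(v)=\frac1N\sum_k\frac{\phi_\sigma(U_k-v)}{\phi(U_k)}.$$

Define $B>0$ by $N\phi(B)=1$, so that $B\sim\sqrt{2\log N}$. Let $\tilde g$ be the sum defining $g$, restricted to $|U_k|\le B$. Then

$$\Pr(g\ne\tilde g)\le2N\bar\Phi(B)\le2/B,\qquad E\tilde g(v)=\Pr(|v+\sigma\xi|\le B).$$

The function $F=\tilde g-E\tilde g$ satisfies $\sup F^2\le\int(F^2+F'^2)$. Bounding variances by second moments, we obtain

$$E\sup F^2\le C_\sigma\int_{-B}^B\frac{dx}{N\phi(x)}=C_\sigma\int_{-B}^Be^{(x^2-B^2)/2}dx\le\frac{4C_\sigma}B,$$

where $C_\sigma=\int(\phi_\sigma^2+\phi_\sigma'^2)$. Consequently,

$$\sup_z\big|G_N(z)-\Pr(|cY+\sigma\xi|\le B\mid Y\ge z)\big|\to0$$

in probability. Given $Y\ge us$, we have $Y=us+O_P(1)$ uniformly in $s\ge0$. Since $B/(cu)\to a$, the three assertions follow. ∎

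**The models.** We use large parameters $\kappa$, $u$ and $m$, with $\pi_0m$ an integer. Put

$$s_0=0,\qquad f_j=h_je^{-\kappa s_j}\quad(1\le j\le K),\qquad f_0=1-\pi_0-\sum_{j\ge1}f_j.$$

For large $\kappa$ we have $f_0>0$. Divide the alternatives into families $j=0,\dots,K$. Family $j$ consists of $N_j=\lceil u+\exp(c^2u^2s_j^2/2)\rceil$ blocks, each of size $mf_j/N_j$ up to rounding. Set

$$Z_i=\begin{cases}W/u+\sqrt{1-u^{-2}}\,\xi_i,&i\in I_0,\\ \kappa/u+cU_{jk}+\sigma\xi_i,&i\text{ in block }k\text{ of family }j,\end{cases}$$

where all the variables $W,U_{jk},\xi_i$ are independent and standard normal. For $u^{-2}\le\delta$ this is a $\delta$-block model. We use the same $W$ in all the models.

**The empirical tails.** Define

$$\Lambda_a(s)=\frac{\#\{i\in I_a:Z_i\ge us\}}{m\bar\Phi(us)},\quad a=0,1,\qquad\mathcal S=[-1,s_1+1].$$

The normal hazard satisfies $\phi(x)/\bar\Phi(x)=x^++O(1)$ uniformly on $\mathbb R$. Integrating it shows that $\bar\Phi(us-v/u)/\bar\Phi(us)\to e^{vs^+}$, uniformly for $s\in\mathcal S$ and bounded $v$. For the nulls we also use

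$$\frac{us-w/u}{\sqrt{1-u^{-2}}}=us-\frac{w-s/2}u+O(u^{-3}).$$

Fix $\kappa$. Let first $m\to\infty$, applying the Glivenko–Cantelli theorem in each block conditionally on the factors, and then let $u\to\infty$. Uniformly on $\mathcal S$, this gives

$$\Lambda_0(s)=\pi_0\ell(s^+,W)+o_P(1),\tag{B.1}$$

$$\Lambda_1(s)=\sum_{j=0}^Kf_je^{\kappa s^+}G_{N_j}(us-\kappa/u)+o_P(1),$$

where $G_{N_j}$ is formed from the factors of family $j$.

By Claim B.1, the $j$th term is uniformly at most $f_je^{\kappa s^+}\mathbf 1\{s\le s_j+\kappa^{-2}\}+o_P(1)$. For $j\ge1$, its value at $s_j-\kappa^{-2}$ is $h_je^{-1/\kappa}+o_P(1)$.

Now let $\kappa\to\infty$, choosing $u$ and then $m$ so large that all these errors tend to zero in probability. Along the resulting sequence (B.1) holds, and for every sufficiently small fixed $\gamma>0$,

$$\sup_{[-1,\gamma]}\Lambda_1\le1-\pi_0+o_P(1),\qquad\sup_{|s-s_j|\le\gamma}\Lambda_1=h_j+o_P(1)\quad(j\ge1),\tag{B.2}$$

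while $\Lambda_1=o_P(1)$ uniformly on the rest of $\mathcal S$.

**The BH threshold.** When $R\ge1$, the number $qR/m$ is the largest $t$ with $\#\{i:p_i\le t\}\ge mt/q$, and equality holds there. Hence BH rejects $\{i:Z_i\ge u\hat s\}$, where

$$\hat s=\min\{s:\Lambda_0(s)+\Lambda_1(s)\ge1/q\},\qquad V/R=q\Lambda_0(\hat s).$$

Since $\bar\Phi(u\hat s)\le q$, we have $\hat s\ge-1$ for large $u$.

By passing to subsequences, we may assume that the limits above hold almost surely for all small rational $\gamma$. Exclude the finitely many $w$ for which $\max_{s\ge0}\pi_0\ell(s,w)=1/q$ or $\pi_0\ell(s_j,w)+h_j=1/q$ for some $j\ge1$. Let $W$ take any other value, and write $s^*=s^*(W,q)\in(0,s_1]$.

On $[-1,s^*-\gamma]$, the sum $\Lambda_0+\Lambda_1$ is eventually below $1/q$. For $s$ negative or near zero, this follows from (B.1), (B.2) and $1<1/q$. Elsewhere it follows from the definition of $s^*$, using (B.2) on small enough neighborhoods of the peaks. On $[s^*-\gamma,s^*+\gamma]$, the supremum of the sum eventually exceeds $1/q$, because the cases of equality were excluded.

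Thus $\hat s\to s^*$, and $V/R\to q\pi_0\ell(s^*,W)$ in probability. Bounded convergence and the identity $\phi(w)\ell(s,w)=\phi(w-s)$ give (3.1). ∎

## Supplement C: Upper bounds in Theorem 4.2.

Here $\delta\log m$ is bounded, so $\delta\to0$. All estimates are uniform over the models and nested pairs in Definition 4.1.

**Reduction to conditional independence.** We use the standard decomposition [see, e.g., Sun (2026)]

$$Z=\mu+\sqrt\delta\,W+\sqrt{1-\delta}\,\xi.$$

Here $\xi\sim N(0,I)$, and $W$ is an independent centered Gaussian vector with unit variances. In this supplement we divide $Z$ and $T$ by $\sqrt{1-\delta}$, which does not change the ranks. Put

$$c=\sqrt{\frac\delta{1-\delta}},\qquad\nu_i=c\Big(\frac{\mu_i}{\sqrt\delta}+W_i\Big),\qquad b=\sqrt{\frac{2\log(m/\delta)}{1-\delta}},\qquad\tau=cb.$$

Then $\tau$ is bounded, and it tends to zero if $\delta\log m\to0$. Under the assumptions of part (b), $\tau^2\sim2\delta\log m$.

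Given $W$, the $T_i$ are independent, with densities proportional to $\phi(t)e^{\psi(\nu_it)}$. Here $\psi(x)=x$ for one-sided tests and $\psi(x)=\log\cosh x$ for two-sided tests. We use Claim 2.2 conditionally on $W$, so that

$$-\log L_{ik}=\psi(\nu_iT_i)-\psi(\nu_kT_i)-\psi(\nu_iT_k)+\psi(\nu_kT_k).\tag{C.1}$$

Define

$$d_{ik}=2b(\nu_i-\nu_k)^+\ \text{ (one-sided)},\qquad d_{ik}=\{\psi(b\nu_i)-\psi(b\nu_k)\}^+\ \text{ (two-sided)}.$$

These numbers have three properties.

1. If $-b\le T_k<T_i\le b$, then $L_{ik}\ge e^{-d_{ik}}$. For two-sided tests, this holds because $\psi(\nu_it)-\psi(\nu_kt)$ vanishes at zero and is monotone in $t\ge0$.
2. If $d_{ij}>0$, then $d_{jk}\le d_{ik}$ for all $k$.
3. If $i\in I_0$, then $d_{ik}\le2\tau(|W_i|+|W_k|)$.

Let $D_i=(m-1)^{-1}\sum_{k\ne i}d_{ik}$. For $i\in I_0$, property 3 and convexity give

$$Ee^{tD_i}\le Ee^{4t\tau|\xi_1|},\qquad t\ge0.\tag{C.2}$$

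Thus $e^{2D_i}$ is bounded in $L^2$, and it tends to one in $L^2$ when $\tau\to0$.

The probability that some null $T_i$ exceeds $b$, or that $\min_kT_k<-b$, is at most $2m\bar\Phi(b\sqrt{1-\delta})\le\delta$. Put $J'_{ij}=J_{ij}\mathbf 1\{T_i\le b,\ \min_kT_k\ge-b\}$. Since $\sum J_{ij}\le1$, inequality (2.1) gives

$$\mathit{FDR}^{(1)}-\mathit{FDR}^{(2)}\le\delta+\sum_{i\in I_0,\,j\in I_1}E[J'_{ij}(1-L_{ij})^+].\tag{C.3}$$

Only pairs with $d_{ij}>0$ contribute. The next claim says that no procedure can give such a pair much weight.

**Claim C.1.** *On the event $d_{ij}>0$, we have $E[J'_{ij}\mid W]\le m^{-2}e^{2D_i}$.*

*Proof.* Condition on $W$ and on the sorted statistics. This fixes $R^{(1)}$ and $R^{(2)}$, and leaves only the assignment of ranks random. We may assume that $R^{(1)}\ge1$ and $\min_kT_k\ge-b$.

Let $A=\{r_i\le R^{(1)},\,T_i\le b\}$. Interchanging $i$ and $k$ maps $A\cap\{r_k>R^{(1)}\}$ injectively into $\{r_k\le R^{(1)}<r_i\}$. By property 1, it multiplies probabilities by at least $e^{-d_{ik}}$. The image is disjoint from $A\cap\{r_k\le R^{(1)}\}$, so

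$$\Pr(r_k\le R^{(1)})\ge e^{-d_{ik}}\Pr(A).$$

This also holds for $k=i$. Summing over $k$ and using Jensen's inequality gives $\Pr(A)\le R^{(1)}e^{D_i}/m$.

Now condition also on a value of $r_i$ for which $A$ holds. Exactly $R^{(2)}-1$ of the other $m-1$ indices have rank at most $R^{(2)}$. The same argument, applied to $j$ among these indices, gives

$$\Pr(r_j\le R^{(2)},\,T_j\le b\mid r_i)\le\frac{R^{(2)}-1}{\sum_{k\ne i}e^{-d_{jk}}}\le\frac{R^{(2)}-1}{m-1}e^{D_i}\le\frac{R^{(2)}}me^{D_i},$$

where the second inequality uses property 2. Both events occur when $J'_{ij}>0$. Multiply the two bounds and divide by $R^{(1)}R^{(2)}$. ∎

**Bounded $\delta\log m$.** Let $M>0$. When $J'_{ij}>0$,

$$(1-L_{ij})^+\le1-e^{-M}+e^{-M}\mathbf 1\{d_{ij}>M\}.$$

By Claim C.1, property 3, (C.2) and the Cauchy–Schwarz inequality, we can fix $M$ so that $\sum_{i\in I_0,j\in I_1}E[J'_{ij}\mathbf 1\{d_{ij}>M\}]\le1/2$. Then (C.3) gives

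$$\limsup\Delta_d\le1-e^{-M}/2<1.\tag{C.4}$$

**One-sided tests, $\tau\to0$.** When $J'_{ij}>0$, equation (C.1) gives

$$(1-L_{ij})^+\le(b+T_j^-)(\nu_i-\nu_j)^+,$$

and $(\nu_i-\nu_j)^+\le c(W_i-W_j)^+$ because $i$ is null.

We have $m_0m_1/m^2\le1/4$ and $E(W_i-W_j)^+\le\sqrt{2/\pi}$. By Claim C.1 and (C.2), the term with $b$ contributes at most $(\tau/4)\{\sqrt{2/\pi}+o(1)\}$ to (C.3).

For the other term, note that $T_j^-$ is nondecreasing in the rank, so

$$\sum_{i,j}J_{ij}(T_j^-)^2\le\frac1{R^{(2)}}\sum_{r_j\le R^{(2)}}(T_j^-)^2\le\frac1m\sum_k(T_k^-)^2$$

whenever $R^{(2)}\ge1$. The right side has bounded expectation. Claim C.1 also gives $\sum_{i\in I_0,j\in I_1}E[J'_{ij}\{(\nu_i-\nu_j)^+\}^2]=O(c^2)$. By the Cauchy–Schwarz inequality, the term with $T_j^-$ contributes $O(c)=o(\tau)$. Since $\delta=o(\tau^2)$,

$$\Delta_1\le\frac\tau4\Big\{\sqrt{2/\pi}+o(1)\Big\}.\tag{C.5}$$

**Two-sided tests, $\tau\to0$.** We need one Gaussian inequality.

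**Claim C.2.** *If $U,U'$ are jointly normal, centered and of unit variance, then $E\{U^2-(a+U')^2\}^+\le2/\pi$ for every real $a$. Equality holds when $a=0$ and $U,U'$ are independent.*

*Proof.* For $a\ge0$ put $\chi(a)=E|\xi_1+a|=a+E(|\xi_1|-a)^+$. Then $\chi'(a)=\Pr(|\xi_1|\le a)\le a\sqrt{2/\pi}$. Since the normal hazard is increasing, $E(|\xi_1|-a)^+\le\sqrt{2/\pi}\,\{1-\chi'(a)\}$. Hence

$$\chi\chi'\le a\chi'+(2/\pi)a(1-\chi')\le a.$$

Integrating and rescaling gives $(E|\sigma\xi_1+a|)^2\le a^2+2\sigma^2/\pi$ for all real $a$ and $\sigma$.

Now $U^2-(a+U')^2=(U-U'-a)(U+U'+a)$. The two factors are independent, and their variances add to 4. By the inequality of arithmetic and geometric means, the product has absolute mean at most $a^2+4/\pi$. Its mean is $-a^2$, so its positive part has mean at most $2/\pi$. In the stated case of equality, both variances are 2 and the absolute mean is exactly $4/\pi$. ∎

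Since $\psi'(x)=\tanh x\le x$ for $x\ge0$, when $J'_{ij}>0$ we have

$$(1-L_{ij})^+\le d_{ij}\le\frac{\tau^2}2\{W_i^2-(\mu_j/\sqrt\delta+W_j)^2\}^+.$$

The positive part is at most $W_i^2$, so it is bounded in $L^2$. Claims C.1 and C.2, with (C.2) and (C.3), give

$$\Delta_2\le\frac{\tau^2}{4}\Big\{\frac1\pi+o(1)\Big\}.\tag{C.6}$$

Inequalities (C.5) and (C.6) prove the upper bounds in part (b). They also show that $\delta\log m\to0$ implies $\Delta_d\to0$. Applied along subsequences, (C.4) shows that $\Delta_d\to1$ requires $\delta\log m\to\infty$.

## Supplement D: Lower bounds in Theorem 4.2.

**The constants in part (b).** Keep the notation and scaling of Supplement C, and write $X_i=\nu_i+\xi_i$ for the rescaled statistics. Let $m_0/m\to\alpha\in(0,1/2)$.

Let $W_i=U$ for all nulls and $W_j=U'$ for all alternatives. For $d=1$ take $U'=-U$, and for $d=2$ take $U'$ independent of $U$. For fixed procedures and a fixed set $I_0$, the FDR is continuous in the alternative means. We may therefore bound the supremum from below by setting these means to zero while keeping the labels. Put

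$$Y=2U\quad(d=1),\qquad Y=(U^2-U'^2)/2\quad(d=2).$$

We first find an event $A$, determined by the sorted $p$-values, whose symmetric difference with $\{Y>0\}$ has probability tending to zero. Recall that $c=m^{-o(1)}$.

For $d=1$ take $A=\{\sum X_i<0\}$. This works because $(cm)^{-1}\sum X_i\to(2\alpha-1)U$ in probability.

For $d=2$ use the Hermite polynomials $\mathrm{He}_{2k}$, which are even and satisfy $E\,\mathrm{He}_{2k}(\nu+\xi_1)=\nu^{2k}$. By Chebyshev's inequality, conditionally on $U,U'$,

$$M_k=\frac1{c^{2k}m}\sum_i\mathrm{He}_{2k}(X_i)\to\alpha U^{2k}+(1-\alpha)U'^{2k},\qquad k=1,2,3.$$

Hence $M_3-3M_1M_2+2M_1^3\to\alpha(1-\alpha)(1-2\alpha)(2Y)^3$ in probability. Let $A$ be the event that this statistic is positive.

Take $R^{(2)}=m$, and take $R^{(1)}=1$ on $A$ and $R^{(1)}=m$ otherwise. Let $B$ be the event that rank 1 is null. Fix $j\in I_1$, put $T_*=\max_iT_i$, and define $L$ by

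$$-\log L=\psi(cUT_*)-\psi(cU'T_*)-\psi(cUT_j)+\psi(cU'T_j).$$

The equality case of Claim 2.2 and the symmetry among alternatives give

$$\mathit{FDR}^{(1)}-\mathit{FDR}^{(2)}=\frac{m_1}mE[\mathbf 1_A\mathbf 1_B(1-L)].\tag{D.1}$$

Since $T_*/b\to1$ and $T_j/b\to0$ in probability, $(1-L)/\tau^d\to Y$ in probability.

This convergence also holds in $L^1$. To see it, put $S=|U|+|U'|$ and $S'=\max_i|X_i|/b$. Both $S^2$ and $S'^2$ have uniformly bounded exponential moments of some positive order, by the union bound for Gaussian tails. In both cases $|\log L|\le2\tau SS'\le\tau(S^2+S'^2)$, and for $d=2$ also $|\log L|\le\tau^2S^2S'^2$. As $|1-L|\le|\log L|e^{|\log L|}$, the variables $(1-L)/\tau^d$ are bounded in $L^2$ for large $m$.

Interchanging $j$ with each null index gives

$$\frac{m_0}{m_1}\Pr(B^c\mid U,U')=E[\mathbf 1_BL\mid U,U'].$$

Since $L\to1$ in $L^1$, it follows that $\Pr(B\mid U,U')\to\alpha$ in probability. Thus (D.1) equals

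$$\tau^d\{\alpha(1-\alpha)EY^++o(1)\}.$$

Here $EY^+=\sqrt{2/\pi}$ for $d=1$, and $EY^+=1/\pi$ for $d=2$ by Claim C.2. Letting $\alpha\uparrow1/2$ matches (C.5) and (C.6), which proves part (b).

**Necessity of $\delta\log m\to0$.** Suppose that $\Delta=\Delta_d(m,\delta)\to0$ while $\delta\log m$ stays bounded away from zero along a subsequence. Define $\delta'$ by $\delta'\log m=\sqrt\Delta+1/\log m$. Eventually $\delta'\le\delta$ along that subsequence, so $\Delta\ge\Delta_d(m,\delta')$. Part (b) applies to $\delta'$, and gives $\Delta\ge(\sqrt\Delta+1/\log m)/7$ for large $m$. This is impossible when $\Delta\to0$.

**Proof of Claim 4.4.** The bound for BH is (1.1). Write $a=\sqrt\delta H^{1/4}$ for the alternative mean. Define $v$ by $\bar\Phi(v)=1/m$, so that $\delta v^2\sim2H$.

We have $\max_j|\xi_j|\le v+O_P(1/v)$, and both $a$ and $1/v$ are $o(\delta v)$. Therefore

$$\max_{j\in I_1}|Z_j|\le v\{1-\delta/2+o_P(\delta)\}.$$

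The normal hazard at $x$ is at least $x$, so the expected number of nulls above $v(1-\delta/3)$ is at least

$$\frac{m_0}m\exp\Big\{\frac{\delta v^2}3\Big(1-\frac\delta3\Big)\Big\}\ge e^{(5/9+o(1))H}.$$

This count is binomial, and $m^{\delta/2}=e^{H/2}$. With probability tending to one, the $k_m$ smallest $p$-values are therefore all null.

It remains to show that BH rejects something. Put $z=H^{1/8}/\sqrt\delta$. We have $z/\sqrt{1-\delta}\le z+\delta z$ and $\delta z=o(a)$. With probability tending to one over $W$, each alternative thus exceeds $z$ with conditional probability at least $\bar\Phi(z-a/2)$.

Since $z\to\infty$ and $az\to\infty$, we have $\bar\Phi(z-a/2)/\bar\Phi(z)\to\infty$. Since $z^2=o(\log m)$, we also have $m\bar\Phi(z)\to\infty$. The alternatives are independent given $W$. Hence, with probability tending to one, more than $2m\bar\Phi(z)/q$ of them exceed $z$, and then $R\ge1$ for either type of test. The shortened list is then nonempty and consists only of nulls. ∎

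**Sufficiency of $\delta\log m\to\infty$.** Apply Claim 4.4 with $\min(\delta,1/2)$ in place of $\delta$. Its model satisfies the eigenvalue condition, so $\liminf\Delta_d\ge1-q$ for every $q\in(0,1)$. This completes the proof of Theorem 4.2. ∎
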